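\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From smooth Wasserstein to Kolmogorov bounds\\ for sums of i.i.d.\ random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
The Kolmogorov distance between a random variable $X$ and a standard normal random variable $Z$ is at most a constant multiple of $d_m(X,Z)^{1/(m+1)}$, where $d_m$ is the smooth Wasserstein distance of order $m$. We ask whether the exponent rises to $1/m$ when $X$ is a sum of $n$ i.i.d.\ random variables. It does whenever $1/m+1/n<1/2$, with an absolute constant and no further condition on the summands, and this exponent is optimal. For $m=2$, the best exponent tends to $1/2$ as $n\to\infty$. For the Wasserstein distance ($m=1$) the answer is negative: the best exponent exceeds $1/2$ for $n\geq3$, but is at most $6/7$ for every $n$. Two summands give no improvement for any $m$. We also construct a bounded symmetric distribution for which the ratio of the Kolmogorov distance to the Wasserstein distance in the classical central limit theorem is unbounded.
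\end{abstract}

\noindent{\bf Keywords:} Kolmogorov distance; smooth Wasserstein distance; convolution power; central limit theorem; smoothing inequality; rank-metric code

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E15; 60F05; Secondary 60E10; 42A05

\section{Introduction}

Stein's method and Lindeberg's replacement argument are at their simplest for smooth test functions. A bound on the Kolmogorov distance $\dK(X,Y)=\sup_{z}|\PP(X\leq z)-\PP(Y\leq z)|$ is therefore often deduced from a bound on a smooth Wasserstein distance. For $m\geq1$, these distances are
\[
d_m(X,Y)=\sup_{h\in\mathcal{H}_m}|\E[h(X)]-\E[h(Y)]|,\qquad
d_{[m]}(X,Y)=\sup_{h\in\mathcal{H}_{[m]}}|\E[h(X)]-\E[h(Y)]|.
\]
Here $\mathcal{H}_{[m]}$ consists of the functions $h:\R\to\R$ for which $h^{(m-1)}$ is Lipschitz and $\|h^{(j)}\|\leq1$ for $1\leq j\leq m$, where $\|\cdot\|$ is the essential supremum norm. The class $\mathcal{H}_m$ consists of those that also satisfy $\|h\|\leq1$. Thus $d_m\leq d_{[m]}$, and $d_{[1]}$ is the Wasserstein distance $\dW$.

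If $Y$ has a density bounded by $A$, then $\dK(X,Y)\leq\sqrt{2A\dW(X,Y)}$ for every $X$ (see \cite[Proposition 1.2]{ross}). Gaunt and Li \cite{gl} extended this inequality to
\begin{equation}\label{gl}
\dK(X,Y)\leq C_{m,A}\,d_m(X,Y)^{\frac{1}{m+1}},\qquad m\geq1,
\end{equation}
with explicit constants. See \cite{bobkov16} for a survey of smoothing inequalities, and \cite{pp} for recent multivariate bounds.

The central limit theorem shows what (\ref{gl}) can lose. Let $W_n$ be a standardised sum of $n$ independent and identically distributed (i.i.d.) random variables, and let $Z\sim N(0,1)$. If the summands are bounded, lattice valued and share their first $m+1$ moments with a normal distribution, then $d_m(W_n,Z)=O(n^{-m/2})$, while $\dK(W_n,Z)$ has exact order $n^{-1/2}$. To recover this order one needs the exponent $\frac1m$ in (\ref{gl}). Gaunt and Li used such sums to rule out exponents above $\frac1m$, and expected $\frac1{m+1}$ to be optimal for arbitrary $X$ \cite[Remarks 2.2 and 3.4]{gl}.

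In this paper, we ask whether the exponent $\frac1m$ is valid for the class from which those examples come. That is, if $S_n=X_1+\cdots+X_n$ and we know only that the summands are i.i.d., must
\begin{equation}\label{question}
\dK(S_n,Z)\leq C\,d_m(S_n,Z)^{\frac1m}\,?
\end{equation}
For $m=1$, this would make every Wasserstein bound in the central limit theorem a Kolmogorov bound of the same order.

The answer depends on $m$. Inequality (\ref{question}) holds with an absolute constant if $\frac1m+\frac1n<\frac12$, and so for all $m\geq3$ once $n\geq7$. For $m=2$, any exponent below $\frac12$ is valid when $n$ is large enough. For $m=1$, no exponent above $\frac67$ is valid for any $n$. For every $m$, the exponent in (\ref{gl}) can be improved if and only if $n\geq3$.

We have not found this question in the literature, but three lines of work are close to it. Mattner \cite{mattner} bounds $\dK(W_n,Z)$, for $n\geq2$, in terms of the Zolotarev distances of a \emph{single summand} from normality. In (\ref{question}), only the distance of the sum is available. For a fixed distribution with finite variance, $\dK(W_n,Z)$ and $\dW(W_n,Z)$ are known to be comparable up to additive terms of order $n^{-1/2}$ (see \cite{hall,hn}). We show that they need not be comparable without such terms. Finally, Bobkov \cite{bobkov18} deduces bounds on the characteristic function of a summand from a rate of convergence that holds for all $n$. Our proofs of upper bounds also start from that function, but use only one value of $n$.

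In Section \ref{sec2}, we state our results, including a version of (\ref{question}) for smooth non-normal targets. Section \ref{sec3} gives examples. The distributions that limit the exponent are constructed in Section \ref{sec4}, and the results of Section \ref{sec2} are proved in Section \ref{sec5}.

\section{General bounds}\label{sec2}

Throughout, $S_n=X_1+\cdots+X_n$, where $X_1,\ldots,X_n$ are i.i.d.\ real-valued random variables. Any normalisation is absorbed into the summands, and no moments are assumed. The density and distribution function of $Z$ are denoted by $\varphi$ and $\Phi$.

\subsection{Upper bounds}

\begin{theorem}\label{thm1}
Let $m,n\geq2$, and let $u=k/n$ for an integer $1\leq k\leq n/2$. Suppose that the characteristic function $g$ of $Y$ satisfies
\[
B:=1+\int_{\R}|g(t)|^u\,dt<\infty.
\]
Put $\gamma=2u+\frac2m$ and $\eps=d_m(S_n,Y)$. The following bounds hold with an absolute constant $C$.

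\vspace{2mm}
\noindent{(i):} If $\gamma<1$, then
\[
\dK(S_n,Y)\leq\frac{CB}{u(1-\gamma)^2}\,\eps^{\frac1m}.
\]

\noindent{(ii):} If $\gamma\geq1$ and $0<\eps\leq1$, then
\[
\dK(S_n,Y)\leq\frac{CB}{u}\,\eps^{\frac{1}{m\gamma}}\log^2\Big(\frac{e}{\eps}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor1}
There is an absolute constant $C$ such that, whenever $\frac1m+\frac1n<\frac12$,
\[
\dK(S_n,Z)\leq C\,d_m(S_n,Z)^{\frac1m}.
\]
\end{corollary}

A different argument covers all $m$ and $n$, including the Wasserstein case.

\begin{proposition}\label{prop1}
Let $m,n\geq1$, and put
\[
\lambda_{m,n}=\Big(1+\frac{2m}{n}\Big)^{-\lfloor n/2\rfloor}\Big(1+\frac mn\Big)^{-(n-2\lfloor n/2\rfloor)}.
\]
Then $\dK(S_n,Z)\leq C\,d_m(S_n,Z)^{(1-\lambda_{m,n})/m}$, where $C$ depends only on $m$ and $n$.
\end{proposition}

\subsection{The best exponent}

Let $\theta_{m,n}$ be the supremum of all $\theta\geq0$ for which there is a constant $C=C(m,n,\theta)$ such that $\dK(S_n,Z)\leq C\,d_m(S_n,Z)^\theta$ for every distribution of $X_1$.

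\begin{theorem}\label{thm2}
Let $m,n\geq1$.

\vspace{2mm}
\noindent{(i):} If $n\leq2$, then $\theta_{m,n}=\frac1{m+1}$. If $n\geq3$, then $\frac1{m+1}<\theta_{m,n}\leq\min\big(\frac1m,\frac{n}{n+2m}\big)$.

\vspace{2mm}
\noindent{(ii):} If $\frac1m+\frac1n\leq\frac12$, then $\theta_{m,n}=\frac1m$.

\vspace{2mm}
\noindent{(iii):} We have $\frac{n}{2n+4}\leq\theta_{2,n}\leq\frac12$.

\vspace{2mm}
\noindent{(iv):} We have $\theta_{1,n}\leq\frac67$ for every $n$, and $\liminf_{n\to\infty}\theta_{1,n}\geq1-\frac1e$.

\vspace{2mm}
\noindent In particular, $\lim_{n\to\infty}\theta_{m,n}=\frac1m$ if and only if $m\geq2$. All of these statements remain true if $d_m$ is replaced by $d_{[m]}$, or if $S_n$ is required to have zero mean and unit variance, or both.
\end{theorem}

\begin{remark}
(1): For $m\geq6$, the best exponent is determined for every $n$. It equals $\frac1{m+1}$ for one or two summands, and $\frac1m$ for three or more. The case $n=1$ of part (i) is the optimality of the exponent in (\ref{gl}) expected in \cite{gl}.

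\vspace{2mm}
\noindent{(2):} Independence alone does not improve (\ref{gl}), because one could take $X_3=\cdots=X_n=0$. A bounded density for the target is not enough either; see Example \ref{exexp}.

\vspace{2mm}
\noindent{(3):} We have not determined the exact value of $\theta_{m,n}$ when $n\geq3$ and $\frac1m+\frac1n>\frac12$. Nor do we know whether (\ref{question}) itself holds for $m=2$ and large $n$.
\end{remark}

The examples behind part (iv) keep $n$ fixed and vary the summands. The case $m=1$ of (\ref{question}) also fails in the classical setting, in which the distribution is fixed and $n\to\infty$.

\begin{theorem}\label{thm3}
There are i.i.d.\ bounded symmetric random variables $\xi_1,\xi_2,\ldots$ with unit variance such that $W_n=n^{-1/2}\sum_{i=1}^n\xi_i$ satisfies
\begin{equation}\label{fixed}
\dK(W_n,Z)>\exp\Big(\frac{\log n}{10\log\log n}\Big)\,\dW(W_n,Z)
\end{equation}
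for infinitely many $n$.
\end{theorem}

\section{Examples}\label{sec3}

\subsection{Normal approximation with matching moments}

\begin{example}
Let $W_n=n^{-1/2}\sum_{i=1}^n\xi_i$, where the $\xi_i$ are i.i.d.\ with $\E[|\xi_1|^{m+2}]<\infty$ and $\E[\xi_1^j]=\E[Z^j]$ for $1\leq j\leq m+1$. As noted in \cite[Section 3.1]{gl}, bounds of Gaunt \cite{gaunt} and Daly \cite{daly} give
\[
d_m(W_n,Z)\leq\frac{2}{n^{m/2}}\bigg(\frac{\E[|\xi_1|^m]}{m!}+\frac{\E[|\xi_1|^{m+2}]}{(m+1)!}\bigg).
\]
Inequality (\ref{gl}) converts this into the Kolmogorov rate $n^{-m/(2m+2)}$. For $m\geq3$, Corollary \ref{cor1} converts it into the Berry--Esseen rate $n^{-1/2}$, which is exact for lattice summands.
\end{example}

\subsection{Gamma and variance-gamma approximation}

\begin{example}
Let $Y$ be gamma or variance-gamma distributed with shape parameter $r$, the latter parametrised as in \cite{gl}. In both cases $|g(t)|=O(|t|^{-r})$. Suppose that $\frac1r+\frac1m<\frac12$, and choose a rational number $u$ with $\frac1r<u<\frac12-\frac1m$. An infinitely divisible random variable is distributed as a sum of $n$ i.i.d.\ terms for every $n$. Theorem \ref{thm1} therefore gives
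\[
\dK(X,Y)\leq C\,d_m(X,Y)^{\frac1m}\quad\text{for all infinitely divisible }X,
\]
where $C$ depends only on $m$ and the distribution of $Y$.
\end{example}

\begin{example}\label{exexp}
For the standard exponential target $Y$, the exponent $\frac1{m+1}$ cannot be improved even for infinitely divisible $X$. Let $0<\delta<1$, and let $V$ equal $0$ with probability $\delta$ and be standard exponential otherwise. Its characteristic function is $(1-\ii\delta t)/(1-\ii t)$. Hence $V$ is compound Poisson with L\'evy density $(e^{-x}-e^{-x/\delta})/x$, $x>0$, and $Y=_dV+\delta Y'$ with $Y'$ an independent standard exponential variable.

Let $x_i$ and $w_i$ be the nodes and weights of the $m$-point Gauss--Laguerre rule. Let $U$ be compound Poisson, independent of $V$, with jumps $x_i$ at rates $w_i/x_i$. Its $j$-th cumulant is $\sum_iw_ix_i^{j-1}=(j-1)!$ for $j\leq m$, so $U$ and $Y'$ share their first $m$ moments. The variable $X=V+\delta U$ is infinitely divisible, and $\dK(X,Y)\geq\delta\,\PP(U=0)$.

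For $h\in\mathcal{H}_m$, we have $\E[h(V+x)]=\delta h(x)+(1-\delta)\tilde h(x)$, where $\tilde h(x)=\E[h(Y+x)]$. As $\tilde h'=\tilde h-h$, we have $\|\tilde h^{(m+1)}\|\leq2$. Expanding $h$ to order $m-1$ and $\tilde h$ to order $m$ about zero gives $d_m(X,Y)\leq C_m\delta^{m+1}$.
\end{example}

\section{Sums with an oscillating error}\label{sec4}

In this section, we construct sums whose error in normal approximation is essentially a periodic function with a tall, narrow peak. The Kolmogorov distance sees the height of the peak, whereas the Wasserstein distance sees an average. For a periodic function, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms with respect to the uniform distribution on a period. In Sections \ref{sec41} and \ref{sec42}, the positive constants $c$ and $C$ depend only on $m$ and $n$.

\subsection{From trigonometric polynomials to sums}\label{sec41}

Let $P(x)=\sum_{|j|\leq J}a_je^{\ii jx}$ be a non-negative trigonometric polynomial with $a_0=1$, where $J\geq1$. Then $|a_j|\leq1$ for all $j$. Define the real-valued functions
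\[
G_l(x)=\sum_{0<|j|\leq J}\frac{a_j^n}{(\ii j)^l}\,e^{\ii jx},\qquad l\geq0.
\]
We multiply a normal density by a rescaled copy of $P$. Densities of this form have been used for other purposes; see, for example, \cite{bcg}.

\begin{lemma}\label{lift}
There is a constant $T_0=T_0(m,n)\geq1$ with the following property. For every such $P$ and every $T\geq T_0+\log J$, there is a sum $S_n$ with zero mean and unit variance such that
\[
d_{[m]}(S_n,Z)\leq\frac{C\|G_m\|_1}{T^m}+Ce^{-T^2/(5n)},\qquad
\dK(S_n,Z)\geq\frac{c|G_0(0)|}{JT}-Ce^{-T^2/(5n)}.
\]
\end{lemma}

\begin{proof}
Let $Z_1,\ldots,Z_n$ be independent $N(0,\frac1n)$ variables, and put $M=\E[P(TZ_1)]$. Let $X_1$ have density $P(Tx)/M$ with respect to the distribution of $Z_1$. The density of $S_n$ is then
\[
\rho(x)=M^{-n}\varphi(x)\,\E\Big[\prod_{i=1}^nP(TZ_i)\,\Big|\,\sum_{i=1}^nZ_i=x\Big].
\]
Expand the product. If $\bar j$ is the mean of $j_1,\ldots,j_n$, then $\sum_i(j_i-\bar j)Z_i$ is independent of $\sum_iZ_i$. The term indexed by $(j_1,\ldots,j_n)$ therefore has conditional expectation
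\[
a_{j_1}\cdots a_{j_n}\,e^{\ii T\bar jx}\exp\Big(-\frac{T^2}{2n}\sum_{i=1}^n(j_i-\bar j)^2\Big).
\]
The sum of squares is at least $\frac12$ unless all the $j_i$ are equal. Thus $M^n\rho(x)/\varphi(x)$ differs from $1+G_0(Tx)$ by at most $\eta=(2J+1)^ne^{-T^2/(4n)}$. Integrating against $\varphi$ gives $|M^n-1|\leq\eta+2Je^{-T^2/2}\leq2\eta$. Since $\|G_0\|\leq2J\leq2e^T$, it follows, for $T_0$ large enough, that
\begin{equation}\label{dens}
|\rho(x)-\varphi(x)-\varphi(x)G_0(Tx)|\leq e^{-T^2/(5n)}\varphi(x),\qquad x\in\R.
\end{equation}

Let $h\in\mathcal{H}_{[m]}$, where we may assume that $h(0)=0$. Then $|h(x)|\leq|x|$ and $|(h\varphi)^{(m)}(x)|\leq Ce^{-x^2/4}$. Integrating by parts $m$ times and splitting $\R$ into periods, we get
\[
\Big|\int_\R h(x)\varphi(x)G_0(Tx)\,dx\Big|\leq\frac{C}{T^m}\int_\R e^{-x^2/4}|G_m(Tx)|\,dx\leq\frac{C\|G_m\|_1}{T^m}.
\]
With (\ref{dens}), this proves the first bound.

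As $G_1$ has mean zero, there are $a,b\in[0,2\pi]$ with $G_1(a)=0$ and $|G_1(b)|=\|G_1\|$. One integration by parts gives, for $T_0$ large enough,
\[
\Big|\int_{a/T}^{b/T}\varphi(x)G_0(Tx)\,dx\Big|\geq\Big(\frac{\varphi(b/T)}{T}-\frac{2\pi\|\varphi'\|}{T^2}\Big)\|G_1\|\geq\frac{c\|G_1\|}{T}.
\]
By Bernstein's inequality, $|G_0(0)|\leq\|G_1'\|\leq J\|G_1\|$, and the second bound follows from (\ref{dens}).

Finally, (\ref{dens}) shows that the mean and variance of $S_n$ are within $Ce^{-T^2/(5n)}$ of $0$ and $1$. Standardising $S_n$ thus changes each distance by at most $Ce^{-T^2/(5n)}$.
\end{proof}

\subsection{Two families of polynomials}\label{sec42}

In the first family, random phases keep $P$ non-negative but disappear on taking $n$-th powers.

\begin{lemma}\label{phase}
Let $n\geq2$. For every even $J\geq2$, there is a polynomial $P$ as above such that
\[
\frac{G_0(0)}{J}\geq c(J\log J)^{-n/2},\qquad\|G_m\|_1\leq CJ^{-m-n/2}.
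\]
\end{lemma}

\begin{proof}
Choose $\omega_j$, $J/2<j\leq J$, independently and uniformly from the $n$-th roots of unity. They have mean zero. The derivative of $Q(x)=\sum_j\omega_je^{\ii jx}$ is bounded by $J^2$, so Hoeffding's inequality at $J^2$ equally spaced points yields a choice with $\|Q\|\leq C\sqrt{J\log J}$. (This is the classical estimate of Salem and Zygmund \cite{sz}.) Take $P=1+2b\operatorname{Re}Q$, with $b=c(J\log J)^{-1/2}$ small enough that $P\geq0$. Then $a_j^n=b^n$ for $J/2<|j|\leq J$, and so $G_0(0)=Jb^n$. A sum of at most $J$ consecutive exponentials has $L^1$ norm $O(\log J)$. Partial summation therefore gives $\|G_m\|_1\leq Cb^nJ^{-m}\log J\leq CJ^{-m-n/2}$.
\end{proof}

The resulting bound $\theta_{1,n}\leq\frac{n}{n+2}$ tends to $1$. For a bound that is uniform in $n$, we need many large coefficients at high frequencies and only much smaller ones at low frequencies. We obtain them from the nested rank-metric codes of Delsarte \cite{delsarte} and Gabidulin \cite{gabidulin}. The property we use is akin to the local density of codes in \cite{dms}.

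\begin{lemma}\label{rank}
Let $n\geq2$ and $N=n+1$. For every sufficiently large prime $q$, there is a polynomial $P$ as above, with $J=q^{N^2}$, such that
\[
\frac{G_0(0)}{J}\geq c\,q^{-nN+(n^2-1)/4},\qquad\|G_1\|_1\leq C\,q^{-nN+(n-1)^2/8}.
\]
\end{lemma}

\begin{proof}
Put $D=N^2$, and fix a basis of the field $\F=\F_{q^N}$ over $\F_q$. For $v\in\F_q^D$ and $0\leq s<N$, let $\alpha_s\in\F$ have coordinates $v_{sN+1},\ldots,v_{sN+N}$. Define the $\F_q$-linear map
\[
L_v(y)=\sum_{s=0}^{N-1}\alpha_sy^{q^s},\qquad y\in\F,
\]
and let $\kappa(v)$ be the dimension of its kernel. A polynomial of degree $q^s$ has at most $q^s$ roots. Hence
\begin{equation}\label{roots}
N\kappa(v)\leq l-1\quad\text{if $v_l$ is the last non-zero coordinate of $v$.}
\end{equation}
In particular, $v\mapsto L_v$ is injective, and so is a bijection onto the $N\times N$ matrices over $\F_q$.

Let $w(v)=q^{\kappa(v)-N}$. This is the average over $y\in\F$ of the indicator functions of the subgroups $\{v:L_v(y)=0\}$. It is therefore positive definite on $\F_q^D$, and also on $\Z^D$ by reduction modulo $q$. The Fej\'er weight $W(v)=\prod_{l=1}^D(1-|v_l|/\lfloor q/4\rfloor)_+$ is positive definite on $\Z^D$ as well. The product $Ww$ thus has a non-negative Fourier series. Evaluating it at $(x,qx,\ldots,q^{D-1}x)$ gives
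\[
P(x):=\sum_{v\in\Z^D}W(v)w(v)e^{\ii j(v)x}\geq0,\qquad j(v)=\sum_{l=1}^Dv_lq^{l-1}.
\]
On the support of $W$, both $j$ and reduction modulo $q$ are injective, and $|j(v)|\leq J$. In particular, $a_0=W(0)w(0)=1$. Also, on this support, $|j(v)|\geq\frac12|v_l|q^{l-1}$ when $v_l$ is the last non-zero coordinate.

We first bound $\|G_1\|_1$. By Parseval's identity,
\begin{equation}\label{pars}
\|G_1\|_1^2\leq\|G_1\|_2^2\leq\sum_{v\neq0,\;W(v)>0}\frac{w(v)^{2n}}{j(v)^2}.
\end{equation}
Fix the index $l$ and value $v_l$ of the last non-zero coordinate, and fix $\kappa=\kappa(v)$. There are at most $Cq^{\kappa(N-\kappa)}$ choices for the kernel, and at most $q^{l-1-\kappa N}$ choices for $v_{\kappa N+1},\ldots,v_{l-1}$. These data determine $v$, since the difference of two distinct solutions would violate (\ref{roots}). So there are at most $Cq^{l-1-\kappa^2}$ such vectors. Using $l-1\geq\kappa N$, their contribution to (\ref{pars}) is at most
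\[
\frac{C}{v_l^2}\,q^{-(l-1)-\kappa^2-2n(N-\kappa)}\leq\frac{C}{v_l^2}\,q^{-2nN+\kappa(n-1-\kappa)}\leq\frac{C}{v_l^2}\,q^{-2nN+(n-1)^2/4}.
\]
Summing over $v_l$, $l$ and $\kappa$ gives the bound for $\|G_1\|_1$.

We now bound $G_0(0)$. The functions $W^n$ and $w^n$ may both be regarded as functions on $\F_q^D$, and they have non-negative Fourier transforms there. Keeping only the trivial character in Parseval's identity, we get
\[
1+G_0(0)=\sum_{v\in\F_q^D}W(v)^nw(v)^n\geq q^{-D}\sum_{v\in\F_q^D}W(v)^n\sum_{v\in\F_q^D}w(v)^n\geq c\sum_{v\in\F_q^D}w(v)^n.
\]
At least $cq^{D-\kappa^2}$ matrices have a kernel of dimension $\kappa$: take an invertible leading block of size $N-\kappa$ with zero Schur complement. With $\kappa=\lfloor n/2\rfloor$, this gives
\[
1+G_0(0)\geq c\,q^{D-nN+\kappa(n-\kappa)}\geq c\,q^{D-nN+(n^2-1)/4}.
\]
The right-hand side tends to infinity with $q$, and the result follows.
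\end{proof}

\subsection{Rare perturbations of a lattice distribution}

\begin{lemma}\label{lattice}
Let $\xi$ be a symmetric random variable with finitely many values, which include $0$ and generate the group $\Z$. For every sufficiently large $n$, there is a symmetric random variable $\eta$, independent of $\xi$, with the following properties. It takes finitely many values, which are rational, lie in $(-\frac12,\frac12)$ and include $0$ and $\frac13$. Also, $\PP(\eta\neq0)\leq n^{-1}\log n$, and the standardised sum $W_n$ of $n$ independent copies of $\xi+\eta$ satisfies (\ref{fixed}).
\end{lemma}

\begin{proof}
Constants in this proof may depend on the distribution of $\xi$. Let $p$ range over the odd primes up to $\frac13\log n$. By the prime number theorem, their product $Q$ and their number $s$ satisfy
\[
Q=n^{1/3+o(1)},\qquad s=\Big(\frac13+o(1)\Big)\frac{\log n}{\log\log n}.
\]
Take independent variables $U_p$ and $I_p$, where $U_p$ is uniform on $p^{-1}\Z/\Z$ and $I_p\in\{0,1\}$ has $\PP(I_p=0)=p^{-1/n}$. Let $\eta$ be the representative of $\sum_pI_pU_p$ in $(-\frac12,\frac12)$. It is symmetric, its values are as stated, and $\PP(\eta\neq0)\leq n^{-1}\log Q\leq n^{-1}\log n$.

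Let $\Sigma$ and $R$ be the sums of the $n$ copies of $\xi$ and $\eta$, respectively. Then $\E[R]=0$ and $\E[R^2]\leq\log n$. Put $\sigma^2=\mathrm{Var}(\Sigma)$ and $\psi(x)=\lfloor x\rfloor-x+\frac12$. Since $\xi$ is bounded with maximal span $1$ and $\E[\xi^3]=0$, Esseen's expansion for lattice sums (\cite{esseen}; see \cite[Chapter VI]{petrov}) states that, uniformly in $x$,
\[
\PP(\Sigma\leq x)=\Phi(x/\sigma)+\sigma^{-1}\varphi(x/\sigma)\psi(x)+O(n^{-1}).
\]
Replace $x$ by $x-R$, take expectations, and expand $\Phi$ and $\varphi$ about $x/\sigma$. The standard deviation $\tau$ of $\Sigma+R$ satisfies $\tau/\sigma=1+O(n^{-1}\log n)$. We obtain, uniformly in $z$,
\[
\PP(W_n\leq z)-\Phi(z)=\tau^{-1}\varphi(z)G(\tau z)+O(n^{-1}\log n),\qquad G(x)=\E[\psi(x-R)].
\]
The Wasserstein distance is the integral of the modulus of the left-hand side. By Hoeffding's inequality, the range $|z|>\log n$ contributes $O(n^{-1})$ to it. Therefore
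\begin{equation}\label{kw}
\dK(W_n,Z)\geq\frac{cG(0)}{\sqrt n}-\frac{C\log n}{n},\qquad
\dW(W_n,Z)\leq\frac{C\|G\|_2}{\sqrt n}+\frac{C\log^2n}{n}.
\end{equation}

Let $\nu$ be the product of those $p$ for which at least one of the $n$ copies of $I_p$ equals $1$. The primes divide $\nu$ independently, with probabilities $1-\frac1p$. Given all the indicators, $R$ is uniform on $\nu^{-1}\Z/\Z$ modulo $1$. Hermite's identity $\sum_{a=0}^{\nu-1}\psi(x+a/\nu)=\psi(\nu x)$ then gives $G(x)=\E[\psi(\nu x)/\nu]$. In particular,
\[
G(0)=\frac12\E[\nu^{-1}]=\frac1{2Q}\prod_p\Big(2-\frac1p\Big)=\frac{2^{(1+o(1))s}}{Q}.
\]
Let $\nu'$ be an independent copy of $\nu$. Franel's identity $\int_0^1\psi(ax)\psi(bx)\,dx=\gcd(a,b)^2/(12ab)$, for positive integers $a$ and $b$, gives
\[
\|G\|_2^2=\frac1{12}\E\big[\mathrm{lcm}(\nu,\nu')^{-2}\big]=\frac{1}{12Q^2}\prod_p\Big(2-\frac1{p^2}\Big)\leq\frac{2^s}{Q^2}.
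\]
The remainders in (\ref{kw}) are $o(n^{-1/2}Q^{-1})$. Hence $\dK(W_n,Z)/\dW(W_n,Z)\geq2^{(1/2+o(1))s}$. As $\frac16\log2>\frac1{10}$, inequality (\ref{fixed}) holds for large $n$.
\end{proof}

\section{Proofs of the results of Section \ref{sec2}}\label{sec5}

We begin with a version of Esseen's smoothing inequality in which low frequencies are controlled by $d_m$.

\begin{lemma}\label{smooth}
Let $X$ and $Y$ have characteristic functions $f$ and $g$, and put $\eps=d_m(X,Y)$. Then
\begin{equation}\label{cf}
|f(t)-g(t)|\leq\eps\max(1,|t|)^m,\qquad t\in\R.
\end{equation}
If $Y$ has a density bounded by $A$, then, for $T\geq1$ and an absolute constant $C$,
\begin{equation}\label{ess}
\dK(X,Y)\leq C\bigg(\eps+\frac AT+\int_1^T\min(\eps t^m,|g(t)|)\,\frac{dt}t+\int_1^T\min(\eps t^m,|f(t)|)\,\frac{dt}t\bigg).
\end{equation}
\end{lemma}

\begin{proof}
For all real $t$ and $a$, the function $x\mapsto\cos(tx+a)/\max(1,|t|)^m$ lies in $\mathcal{H}_m$. This gives (\ref{cf}).

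Let $K_T$ be the density with characteristic function $(1-|t|/T)_+$, and let $\Delta(z)=\PP(X\leq z)-\PP(Y\leq z)$. By \cite[Section XVI.3, Lemma 1]{feller},
\[
\|\Delta\|\leq2\|\Delta*K_T\|+\frac{24A}{\pi T}.
\]
By Fourier inversion, $K_1$ and all its derivatives are bounded by $1$. Hence $\mathbf{1}_{(-\infty,z]}*K_T*K_1\in\mathcal{H}_m$, and so $\|\Delta*K_T*K_1\|\leq\eps$. The function $\Delta*K_T-\Delta*K_T*K_1$ has Fourier--Stieltjes transform $(f(t)-g(t))(1-|t|/T)_+\min(1,|t|)$. By inversion, its modulus is at most
\[
\frac1\pi\int_0^T|f(t)-g(t)|\,\frac{\min(1,t)}{t}\,dt\leq\eps+\int_1^T|f(t)-g(t)|\,\frac{dt}{t}.
\]
For $t\geq1$, inequality (\ref{cf}) gives $|f-g|\leq\min(\eps t^m,|f|)+\min(\eps t^m,|g|)$, which completes the proof.
\end{proof}

From now on, $\chi$ is the characteristic function of $X_1$, and $f=\chi^n$. The next lemma shows that $f$ cannot be large on much of a long interval. Its proof applies the Hal\'asz--Montgomery large values argument (see \cite{montgomery}) to the partial sum $S_k$, and this is where the i.i.d.\ structure enters.

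\begin{lemma}\label{large}
In the setting of Theorem \ref{thm1}, suppose that $0<\eps\leq1$ and $0<r\leq1$. Let $I$ be an interval of length $\ell=\frac14(r^2/\eps)^{1/m}$. Then the set $E=\{t\in I:|f(t)|\geq r\}$ has Lebesgue measure $|E|\leq Bu^{-1}r^{-2u}$.
\end{lemma}

\begin{proof}
As $B\geq1$, we may assume that $\ell>1$. For $|t|\leq\ell$, inequality (\ref{cf}) gives $|f(t)|\leq|g(t)|+r^2/4$. Since $4^{-u}\leq1-u$ for $0\leq u\leq\frac12$, it follows that
\begin{equation}\label{root}
|\chi(t)|^k=|f(t)|^u\leq|g(t)|^u+(1-u)r^{2u},\qquad|t|\leq\ell.
\end{equation}
For $t\in E$, put $\omega(t)=\overline{\chi(t)^k}/|\chi(t)|^k$. By the Cauchy--Schwarz inequality and (\ref{root}),
\begin{align*}
r^{2u}|E|^2&\leq\Big|\E\Big[\int_E\omega(t)e^{\ii tS_k}\,dt\Big]\Big|^2\leq\E\Big[\Big|\int_E\omega(t)e^{\ii tS_k}\,dt\Big|^2\Big]\\
&\leq\int_E\int_E|\chi(s-t)|^k\,ds\,dt\leq B|E|+(1-u)r^{2u}|E|^2.
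\end{align*}
Rearranging gives the result.
\end{proof}

\noindent{\emph{Proof of Theorem \ref{thm1}.}}
We may assume that $0<\eps\leq1$. Since $\int|g|\leq B$, the variable $Y$ has a density bounded by $B$. Apply (\ref{ess}) with $T=\eps^{-1/m}$. As $m\geq2$ and $u\leq\frac12$, for $1\leq t\leq T$ we have
\[
\min(\eps t^m,|g(t)|)\leq(t/T)^{m/2}|g(t)|^{1/2}\leq(t/T)|g(t)|^u.
\]
Each of the first three terms in (\ref{ess}) is therefore at most $B/T$. The last is at most $\int_0^1L(r)\,dr$, where
\[
L(r)=\int_{Tr^{1/m}}^T\mathbf{1}_{|f(t)|\geq r}\,\frac{dt}{t}.
\]
Let $\ell=\frac14Tr^{2/m}$, as in Lemma \ref{large}. Since $\ell\leq Tr^{1/m}$, the range of integration is covered by the intervals $[j\ell,(j+1)\ell]$ with $1\leq j\leq T/\ell$. Also, $T/\ell\leq4/r$. The lemma gives
\begin{equation}\label{Lr}
L(r)\leq\frac{B}{ur^{2u}}\sum_{1\leq j\leq4/r}\frac1{j\ell}\leq\frac{CB}{uT}\,r^{-\gamma}\log\Big(\frac er\Big).
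\end{equation}

\noindent{(i):} If $\gamma<1$, then $\int_0^1r^{-\gamma}\log(e/r)\,dr\leq2(1-\gamma)^{-2}$, and the bound follows.

\vspace{2mm}
\noindent{(ii):} If $\gamma\geq1$, put $r_0=T^{-1/\gamma}$, so that $\eps\leq1/T\leq r_0$. For $r\leq r_0$, use the trivial bound $L(r)\leq\log(1/r)$. For $r>r_0$, use (\ref{Lr}) and $T^{-1}r^{-\gamma}\leq r_0/r$. This gives $\int_0^1L(r)\,dr\leq CBu^{-1}r_0\log^2(e/\eps)$, as required. \hfill$\Box$

\vspace{3mm}
\noindent{\emph{Proof of Corollary \ref{cor1}.}}
The assumption forces $m,n\geq3$. Take $k=\max(1,\lfloor n/7\rfloor)$, so that $\frac1{13}\leq u\leq\frac13$ and $B\leq1+\sqrt{26\pi}$. If $n\geq7$, then $\gamma\leq\frac27+\frac23=\frac{20}{21}$. For $n=3,4,5,6$ we have $m\geq7,5,4,4$, respectively, and again $\gamma\leq\frac{20}{21}$. Now apply part (i) of Theorem \ref{thm1}. \hfill$\Box$

\vspace{3mm}
\noindent{\emph{Proof of Proposition \ref{prop1}.}}
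Here $g(t)=e^{-t^2/2}$, constants depend on $m$ and $n$, and we may assume that $0<\eps=d_m(S_n,Z)<1$. Put $\theta=(1-\lambda_{m,n})/m\in(0,1)$ and $N=\lceil n/2\rceil$. Let $u_i=2/n$ for $1\leq i<N$, and let $u_N=1-2(N-1)/n$. Define
\[
\delta_0=\eps,\qquad\delta_i=\delta_{i-1}^{1/(1+mu_i)},\qquad T_i=(\delta_i/\eps)^{1/m}.
\]
Both sequences increase, and
\begin{equation}\label{Ti}
T_0=1,\qquad T_{i-1}/T_i=\delta_i^{u_i},\qquad1/T_N=\eps^\theta.
\end{equation}

We claim that
\begin{equation}\label{claim}
\int_{-T}^T|\chi(t)|^{2i}\,dt\leq\frac{CT}{T_i},\qquad0\leq i<N,\quad T\geq T_i.
\end{equation}
This is clear for $i=0$. Let $1\leq i<N$, and suppose that it holds for $i-1$. For $|t|\leq T_i$, inequality (\ref{cf}) gives $|\chi(t)|^2=|f(t)|^{u_i}\leq g(t)^{u_i}+\delta_i^{u_i}$. Hence, by (\ref{Ti}),
\[
\int_{-T_i}^{T_i}|\chi(t)|^{2i}\,dt\leq C+C\delta_i^{u_i}\frac{T_i}{T_{i-1}}\leq C.
\]
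Now $|\chi|^{2i}$ is the characteristic function of some random variable $V$. So, for every $a\in\R$,
\[
\int_\R\Big(1-\frac{|t-a|}{T_i}\Big)_+|\chi(t)|^{2i}\,dt=2\pi\E[e^{\ii aV}K_{T_i}(V)]\leq2\pi\E[K_{T_i}(V)]\leq\int_{-T_i}^{T_i}|\chi(t)|^{2i}\,dt.
\]
The integral of $|\chi|^{2i}$ over any interval of length $T_i$ is thus at most $C$, which proves (\ref{claim}).

Apply (\ref{ess}) with $T=T_N$. Since $\min(\eps t^m,g)\leq(\eps t^m)^\theta g^{1-\theta}$, the first three terms are at most $C\eps^\theta$. For the last term, fix $1\leq i\leq N$ and put $v=u_i+\cdots+u_N$. Then
\[
\min(\eps t^m,|f(t)|)\leq(\eps t^m)^v|f(t)|^{1-v}=(\eps t^m)^v|\chi(t)|^{2(i-1)}.
\]
Cover $[T_{i-1},T_i]$ by the intervals $[2^{-j-1}T_i,2^{-j}T_i]$ with $j\geq0$ and $2^{-j}T_i\geq T_{i-1}$. By (\ref{claim}) and (\ref{Ti}),
\[
\int_{T_{i-1}}^{T_i}\min(\eps t^m,|f(t)|)\,\frac{dt}t\leq\frac{C\delta_i^v}{T_{i-1}}\sum_{j\geq0}2^{-jmv}\leq\frac{C\delta_i^{u_i}\cdots\delta_N^{u_N}}{T_{i-1}}=C\eps^\theta.
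\]
Summing over $i$ completes the proof. \hfill$\Box$

\vspace{3mm}
\noindent{\emph{Proof of Theorem \ref{thm2}.}}
We first collect the lower bounds. Proposition \ref{prop1} gives $\theta_{m,n}\geq(1-\lambda_{m,n})/m$. In the notation of its proof, $1/\lambda_{m,n}=\prod_i(1+mu_i)$ and $\sum_iu_i=1$. This product equals $1+m$ if $n\leq2$, and is strictly larger if $n\geq3$. Also, $\lambda_{1,n}\to1/e$. This proves the lower bounds in (i) and (iv). For $m,n\geq2$, Theorem \ref{thm1} with $k=1$ gives
\[
\theta_{m,n}\geq\min\Big(\frac1m,\frac{n}{2(m+n)}\Big).
\]
This proves the lower bounds in (ii) and (iii), the case $n=1$ of (iii) being covered by (i).

For the upper bounds, we use Lemma \ref{lift}. Taking $P(x)=1+\cos x$ and letting $T\to\infty$ gives sums with $\dK(S_n,Z)\geq c/T$ and $d_{[m]}(S_n,Z)\leq C/T^m$. Hence $\theta_{m,n}\leq\frac1m$.

In the other two applications we take $T=T_0+\log J$, with $T_0$ as in Lemma \ref{lift}, and let $J\to\infty$. The terms $e^{-T^2/(5n)}$ then decay faster than every power of $J$. For $n\geq2$, Lemma \ref{phase} gives sums with
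\[
\dK(S_n,Z)\geq J^{-n/2-o(1)},\qquad d_{[m]}(S_n,Z)\leq CJ^{-m-n/2}.
\]
Hence $\theta_{m,n}\leq\frac n{n+2m}$. As $S_2$ can itself serve as a single summand, $\theta_{m,1}\leq\theta_{m,2}\leq\frac1{m+1}$. This completes the proof of (i)--(iii), and shows that $\theta_{1,n}\leq\frac23$ for $n\leq4$. For $n\geq5$, Lemma \ref{rank} gives in the same way
\[
\theta_{1,n}\leq\frac{n(n+1)-(n^2-1)/4}{n(n+1)-(n-1)^2/8}=\frac{6n^2+8n+2}{7n^2+10n-1}\leq\frac67.
\]

The lower bounds were proved for the smaller distance $d_m$ and arbitrary sums. The upper bounds were proved for the larger distance $d_{[m]}$ and standardised sums. The last assertion of the theorem follows. \hfill$\Box$

\vspace{3mm}
\noindent{\emph{Proof of Theorem \ref{thm3}.}}
Let $\xi^{(0)}$ be uniform on $\{-1,0,1\}$. Suppose that $\xi^{(l)}$ is symmetric with finitely many values, which are rational, include $0$ and generate the group $b_l\Z$, where $b_l>0$. Apply Lemma \ref{lattice} to $\xi^{(l)}/b_l$ with a large $n=n_{l+1}$, and put $\xi^{(l+1)}=\xi^{(l)}+b_l\eta$. This variable has the same properties, with $b_{l+1}\leq b_l/3$. Moreover,
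\[
|\xi^{(l+1)}-\xi^{(l)}|\leq\frac{b_l}2,\qquad\PP(\xi^{(l+1)}\neq\xi^{(l)})\leq\frac{\log n_{l+1}}{n_{l+1}}.
\]
The $\xi^{(l)}$ therefore lie in $[-2,2]$ and converge almost surely to a symmetric variable $\xi$.

For fixed $n$, both distances of the standardised sum from $Z$ are continuous, with respect to total variation, on the non-degenerate symmetric distributions on $[-2,2]$. For $l\geq1$, the strict inequality (\ref{fixed}) at $n=n_l$ thus persists within some total variation distance $r_l>0$ of the distribution of $\xi^{(l)}$. Put $r_0=\frac12$. At each stage, choose $n_j$ larger than its predecessors and so large that $n_j^{-1}\log n_j<2^{-j}\min_{l<j}r_l$. Then $\PP(\xi\neq\xi^{(l)})<r_l$ for every $l\geq0$. So $\xi$ is non-degenerate, and its standardised sums satisfy (\ref{fixed}) at every $n_l$. Rescaling $\xi$ to have unit variance completes the proof. \hfill$\Box$

\end{document}
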